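# Locality of Lexicographic Max-Ordering on Image Grids with Random Costs: Near-Unanimity and Min-Closed Criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

In a lexicographic max-ordering (Lex-MO) labeling, the label of a pixel can depend on costs arbitrarily far away. We prove that independent noise removes this dependence for a large class of problems. The graph must have polynomial growth, as image grids do. It suffices that the sublevel sets of the interaction terms are closed under a conservative near-unanimity operation, or under the minimum. The terms must be independent and uniformly non-atomic, and each data cost must have a positive chance of being very large. The noise may be arbitrarily weak.

Under these assumptions, all boundary conditions at distance $R$ give a pixel the same label, except with probability $Ce^{-cR}$. Each optimal label can then be computed exactly in constant expected time. This applies to every pairwise binary problem on a grid with bounded costs plus Gaussian noise of any fixed positive variance. For these problems we also prove the linear expected running time, after sorting, that Malmberg and Falcão observed experimentally. For parity terms, the exponential bound can fail.

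**Keywords** Combinatorial optimization · Lexicographic max-ordering · Graph labeling · Correlation decay · Average-case analysis

## 1 Introduction

Several segmentation methods visit a list of constraints in order of importance, and keep each constraint that is compatible with those already kept. Examples include watershed cuts [2], the mutex watershed [3] and the Malmberg–Ciesielski algorithm [4]. A recent article [1] isolates this pattern. It shows that, for criteria with unique values, the pattern returns a Lex-MO optimal solution in the sense of Ehrgott [5].

Every step of the pattern solves a constraint satisfaction problem on the whole image, and the Malmberg–Ciesielski algorithm has a quadratic time bound. Nevertheless, Malmberg and Falcão [6] measured nearly linear running times on images with random costs. This raises the question of how global a Lex-MO labeling really is. The answer determines whether a large volume can be processed in tiles, and how far the effect of an edit spreads.

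Here, we prove that the dependence decays exponentially with distance, under four assumptions stated in Section 2.2. These are polynomial growth of the graph, a closure property of the interaction terms, independent non-atomic costs, and occasional very large data costs. The closure property holds for all pairwise binary terms, for Potts and other monotone smoothness terms with any number of labels, and for higher-order Horn terms. The dimension of the grid is arbitrary, and the noise need not be strong compared to the interactions.

Our key observation is that an optimal labeling stays optimal when a label it does not use becomes more expensive. Even after conditioning on the solution, each vertex therefore has a fixed chance of being held in place by its own data term. Such vertices may be far too sparse to separate the graph. The closure property nevertheless prevents a long chain of forced changes from avoiding all of them.

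In Sections 2–4, we prove the main theorem and derive its computational consequences. Sections 5 and 6 are case studies, on binary labeling and on multi-label and higher-order terms.

## 2 Lex-MO Labeling with Random Costs

### 2.1 Labeling Problems and Lex-MO Optimality

Let $G=(V,E)$ be a graph with $n$ vertices, and let $B(v,r)$ be the set of vertices within distance $r$ of $v$. A *labeling* is an element of $L^V$, where $L$ is a set of $q\ge2$ labels.

Each criterion is a real function of the labels on a set of vertices, called its *scope*. There is one *unary term* $\phi_v$ for each vertex. The remaining criteria are *interaction terms*, whose scopes are distinct cliques of $G$ with at least two vertices. A criterion is *inside* a set, or *meets* it, if its scope does.

We write $x\prec x'$ if the values of the criteria at $x$, sorted in non-increasing order, lexicographically precede those at $x'$. Equivalently, the largest value that occurs a different number of times for the two labelings occurs less often for $x$. Criteria with $f(x)=f(x')$ can thus be ignored in the comparison. A labeling is *Lex-MO optimal* if none precedes it. The order is unchanged when one strictly increasing map is applied to all values, so we take all values in $[0,1]$.

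A *level* of a criterion is a value that it attains, other than its minimum. An instance is *generic* if every unary term is injective and no two criteria share a level.

**Lemma 1** *Let $x\ne x'$ be labelings of a generic instance. Among the criteria with $f(x)\neq f(x')$, exactly one maximizes $\max\{f(x),f(x')\}$. For this* decisive *criterion, $x\prec x'$ if and only if $f(x)<f(x')$.*

*Proof* Some unary term distinguishes $x$ from $x'$. Each maximum under consideration is a level, so the largest one, $\theta$, belongs to a single criterion. Values above $\theta$ occur equally often for both labelings. The value $\theta$ occurs once more for the labeling at which this criterion attains it. ∎

A generic instance therefore has a unique optimum, which we denote by $\sigma$.

The optimum is found by the pattern of [1], applied to the constraints "$f<\theta$" for all levels $\theta$, in decreasing order. Indeed, suppose that the output were $x\neq\sigma$, with decisive criterion $f$. Then $\sigma$ would satisfy "$f<f(x)$" together with all constraints kept before it, so that constraint would have been kept. The same argument applies when some labels are fixed in advance.

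**Definition 2.1** A labeling $x$ is *optimal on* $W\subseteq V$ if it is preceded by no labeling that equals $x$ outside $W$. A vertex $v$ is *$R$-determined* if all labelings that are optimal on $B(v,R)$ give $v$ the same label.

This common label is $\sigma_v$. Whether $v$ is $R$-determined depends only on the criteria inside $B(v,R+1)$.

### 2.2 Assumptions

An operation on $L$ is *conservative* if it always returns one of its arguments. It *preserves* a set of tuples if the set is closed under applying the operation coordinatewise. A conservative operation preserves every subset of $L$.

* **(H1) Growth.** $|B(v,r)|\le g(r):=\kappa(r+1)^d$ for all $v$ and $r$.
* **(H2) Closure.** Each label $a$ has an integer rank $\operatorname{rk}a$. Two fixed conservative operations, a binary operation $\wedge$ and an $(h+1)$-ary operation $m$, preserve every sublevel set $\{f\le\theta\}$ of every interaction term. They satisfy $\operatorname{rk}(a\wedge b)=\min\{\operatorname{rk}a,\operatorname{rk}b\}$ and, for every position of $b$,
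$$m(a,\dots,a,b,a,\dots,a)=a\quad\text{whenever }\operatorname{rk}a\le\operatorname{rk}b.\tag{1}$$
* **(H3) Noise.** The numbers $\phi_v(a)$ and the interaction terms are mutually independent. For every interval $J$ of length $\delta$, each event "$\phi_v(a)\in J$" and each event "the interaction term $f$ has a level in $J$" has probability at most $\omega(\delta)$. Here $\omega(\delta)\to0$ as $\delta\to0$.
* **(H4) Large data costs.** $\Pr(\phi_v(a)>1-\delta)\ge p(\delta)>0$ for all $v$, $a$ and $0<\delta<1$.

Assumption (H2) has two main cases. In the first, all ranks are equal, $a\wedge b=a$, and (1) says that $m$ is a *near-unanimity* operation, such as the majority or the median of three labels. In the second, the ranks are distinct and both operations are the minimum.

By (H3), the instance is almost surely generic. All constants below, including those in $O(\cdot)$, depend only on $\kappa,d,q,h,\omega,p$, unless stated otherwise.

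### 2.3 A Brief Discussion of Related Results

Random-order greedy algorithms are known to be local for problems such as maximal matching, where accepting an element depends only on its neighbors [7, 8]. In our setting, the acceptance test itself is global.

Newman and Stein [9] studied a spin glass with lexicographically ordered couplings, whose ground states are given by invasion percolation. This description is specific to constraints of the form $x_u=x_v$ and $x_u\ne x_v$.

For sums of random terms, Gamarnik, Goldberg and Weber [10] proved correlation decay when the interactions are weak compared to the unary noise. In the random-field Ising model, the decay is exponential at every noise level in two dimensions [11]. In three dimensions, that model keeps long-range order under weak noise [12].

Several of our ideas have precedents. The greedy process on random clauses was compared with a planted model in [13]. Revealing a sparse random set of labels is a known way to destroy correlations in Bayesian inference [14]. Our induction over short intervals of cost follows Dürre's approach to forest-fire processes [15]. The bound on blocking sets in Lemma 4 is the argument of Baker and Pixley [16], and (1) is an absorption identity in the sense of [17].

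## 3 Preliminaries: Truncation and Reference Labelings

For a threshold $t\in[0,1]$, let $f^t=\max\{f,t\}$. Let $S_t$ be the set of Lex-MO optima for the truncated criteria $f^t$. The *reference labeling* $\mu=\mu^t$ is the element of $S_t$ with the smallest sum of ranks. Ties are broken lexicographically, using fixed orders of the vertices and labels.

**Lemma 2** *In a generic instance satisfying (H2), the following conditions are equivalent:*

1. *$x\in S_t$.*
2. *$f^t(x)\le f^t(\sigma)$ for all $f$.*
3. *$f^t(x)=f^t(\sigma)$ for all $f$.*

*Moreover, they imply $\operatorname{rk}x_u\ge\operatorname{rk}\mu_u$ for all $u$.*

*Proof* If condition 3 fails, the decisive criterion for $x$ and $\sigma$ has $f(x)>f^t(\sigma)$, so condition 2 fails. The count in Lemma 1 then shows that $\sigma$ precedes $x$ for the truncated criteria too. Hence $S_t$ consists exactly of the labelings satisfying condition 3, and the conditions are equivalent.

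By condition 2, the operation $\wedge$ preserves $S_t$. If $\operatorname{rk}x_u<\operatorname{rk}\mu_u$, then $x\wedge\mu\in S_t$ would have a smaller sum of ranks than $\mu$. ∎

**Definition 3.1** Fix $t$. The *list* of a vertex $u$ is
$$\Lambda_u=\{\mu_u\}\cup\{a:\ \phi_u(a)\le t,\ \operatorname{rk}a\ge\operatorname{rk}\mu_u\}.$$

* A vertex $u$ is *pinned* if $\phi_u(a)>t$ for all $a\ne\mu_u$. In that case $\Lambda_u=\{\mu_u\}$.
* A *flip* of $x$ is a vertex $u$ with $x_u\ne\mu_u$.
* A labeling $x$ is *admissible on* $W$ if $x_u\in\Lambda_u$ for all $u\in W$, and $f(x)\le f^t(\mu)$ for all interaction terms inside $W$.
* A labeling $x$ is *$t$-close on* $W$ if $f^t(x)=f^t(\sigma)$ for all criteria inside $W$, and $\operatorname{rk}x_u\ge\operatorname{rk}\mu_u$ for all $u\in W$.

By Lemma 2, $\sigma$ is $t$-close on $V$. We will use three further facts.

* **(F1)** A labeling that is $t$-close on $W$ is admissible on $W$. Indeed, if $x_u\ne\mu_u$ and $\phi_u^t(x_u)=\phi_u^t(\mu_u)$, then injectivity gives $\phi_u(x_u)\le t$.
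* **(F2)** If $x$ is admissible on $W$, then $f^t(x)\le f^t(\sigma)$ for all criteria inside $W$.
* **(F3)** Let $x$ be admissible on $W\supseteq B(y,i)$. Replace it on $B(y,i)$ by an admissible labeling with the same labels at distance $i$ from $y$. The result is admissible on $W$, because a clique that meets $B(y,i-1)$ lies in $B(y,i)$.

Finally, we recall Harris's inequality [18]. If $A$ and $A'$ are increasing events in finitely many independent real random variables, then $\Pr(A\cap A')\ge\Pr(A)\Pr(A')$.

## 4 Locality of Lex-MO Solutions

**Theorem 4.1** *Under (H1)–(H4), there are constants $C,c>0$ such that, for every vertex $v$ and every $R\ge0$,*
$$\Pr(v\text{ is not }R\text{-determined})\le Ce^{-cR}.$$

The proof lowers the threshold from $1$ to $0$ in a bounded number of steps. After each step, every labeling that is optimal on $B(v,R)$ is shown to be $t$-close on a somewhat smaller ball.

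### 4.1 Pinned Vertices

**Lemma 3** *Let $t\le1-\delta$, let $\pi=p(\delta)^{q-1}$, and let $Q\subseteq V$. Condition on $\mu^t$, on the interaction terms, and on the unary terms outside $Q$. Then all vertices of $Q$ are pinned with probability at least $\pi^{|Q|}$.*

*Proof* Fix a labeling $w$. Fix also all random quantities except the numbers $\phi_u(a)$ with $u\in Q$ and $a\ne w_u$.

Raising these numbers changes no criterion at $w$, and lowers no criterion at any labeling. If $w\in S_t$, then $w$ therefore stays in $S_t$, and $S_t$ can only shrink. Hence the event $\{\mu^t=w\}$ is increasing.

The event that all these numbers exceed $t$ is also increasing, and has probability at least $\pi^{|Q|}$. By Harris's inequality, the two events occur together with probability at least $\pi^{|Q|}\Pr(\mu^t=w)$. Integrating over the numbers $\phi_u(w_u)$, $u\in Q$, gives the claim. ∎

The proof also allows $t$ to be a function of the terms on which we condition.

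### 4.2 Calm Vertices

Fix $M\ge1$. Given a vertex $y$, write $\Sigma_i$ for the set of vertices at distance exactly $i$ from $y$. Call an admissible labeling of $B(y,M)$ *economical* if it has the fewest flips among the admissible labelings with the same labels on $\Sigma_M$. We say that $y$ is *calm* if no economical labeling has a flip at $y$.

For $t=1$, all labelings are admissible, so all vertices are calm.

**Lemma 4** *For each $0<\delta<1$ there are $c_1>0$ and $M_1$, depending also on $\delta$, with the following property. If $t\le1-\delta$, $M\ge M_1$, and the balls $B(y_1,M),\dots,B(y_k,M)$ are disjoint, then*
$$\Pr(\text{none of }y_1,\dots,y_k\text{ is calm})\le e^{-c_1Mk}.$$

*Proof* Whether $y$ is calm depends only on $\mu$, the interaction terms, and the unary terms in $B(y,M)$. It therefore suffices to prove the bound $e^{-c_1M}$ for a single vertex $y$, conditionally on $\mu$, the interaction terms, and the unary terms outside $B(y,M)$. We condition on these throughout.

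*Step 1: a fixed boundary labeling.* Let $1\le i\le M$, let $I=B(y,i-1)$, and let $\beta$ be a labeling of $\Sigma_i$. Let $\mathcal E(\beta,s)$ be the event that $\beta$ has an admissible extension to $B(y,i)$, and that every such extension has at least $s$ flips in $I$. We claim that
$$\Pr(\mathcal E(\beta,s))\le(1-\pi^h)^{s/h}.\tag{2}$$

We reveal the unary terms in $I$ in rounds. Let $X\subseteq I$ be the set revealed so far, initially empty. Let $A_X$ be the set of extensions $x$ of $\beta$ to $B(y,i)$ such that:

* $f(x)\le f^t(\mu)$ for all interaction terms inside $B(y,i)$;
* $\operatorname{rk}x_u\ge\operatorname{rk}\mu_u$ for $u\in I$;
* $x_u\in\Lambda_u$ for $u\in X$.

The set $A_X$ is determined by the revealed data. It is preserved by $m$, and it contains every admissible extension of $\beta$. Call $Q\subseteq I\setminus X$ *blocking* if no element of $A_X$ equals $\mu$ on $Q$.

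A minimal blocking set has at most $h$ vertices. To see this, suppose that it contains distinct vertices $u_0,\dots,u_h$. By minimality, there are $x^j\in A_X$ that equal $\mu$ on $Q\setminus\{u_j\}$. By (1), the labeling $m(x^0,\dots,x^h)\in A_X$ equals $\mu$ on all of $Q$, which is a contradiction.

In each round we choose a minimal blocking set $Q$ by a fixed rule, reveal its unary terms, and add it to $X$. We stop if no blocking set exists, or if all vertices of $Q$ are pinned.

Suppose that $\mathcal E(\beta,s)$ holds. While $|X|<s$, the set $I\setminus X$ is blocking. Otherwise, $A_X$ would contain an admissible extension with at most $|X|$ flips in $I$. Moreover, no chosen set $Q$ is entirely pinned, since an admissible extension would then equal $\mu$ on $Q$. The process thus survives at least $s/h$ rounds.

By Lemma 3, each round is survived with conditional probability at most $1-\pi^h$. This proves (2).

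*Step 2: all boundary labelings.* Suppose that an economical labeling $x$ has a flip at $y$. Let $n_i$ be its number of flips on $\Sigma_i$, and let $s_i=n_0+\dots+n_{i-1}$.

By (F3), the restriction of $x$ to $B(y,i)$ has the fewest flips among the admissible extensions of $x|_{\Sigma_i}$. Hence $\mathcal E(x|_{\Sigma_i},s_i)$ holds for $1\le i\le M$. Also $n_i\ge1$, since otherwise $\mu$ would be an extension without flips. It follows that $s_i\ge i$.

Put $\gamma=M^{-1/2}$. If $n_i>\gamma s_i$ for all $M/2\le i\le M$, then
$$g(M)\ge s_{M+1}\ge(1+\gamma)^{M/2},$$
which is false for large $M$. So $\mathcal E(\beta,s)$ holds for some $s\ge M/2$ and some $\beta$ with between $1$ and $\gamma s$ flips.

The flips and their labels determine both $i$ and $\beta$. For each $s$ there are thus at most $(q\,g(M))^{\gamma s}$ choices. By (2),
$$\Pr(y\text{ is not calm})\le\sum_{s\ge M/2}\exp\!\Big(s\big(\gamma\log(q\,g(M))-\pi^h/h\big)\Big).$$
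Since $\gamma\log(q\,g(M))\to0$, this is at most $e^{-c_1M}$ for a suitable $c_1>0$ and all large $M$. ∎

### 4.3 Lowering the Threshold

Let $t'<t$. A criterion is *active* if it has a level in $(t',t]$. A vertex $y$ is *good* if it is calm, for the parameters $t$ and $M$, and no active criterion meets $B(y,M)$. Otherwise it is *bad*. A *bad path* is a path in $G$ consisting of bad vertices.

The next lemma is deterministic.

**Lemma 5** *Consider a generic instance satisfying (H2), and let $a\ge a'+2M$. Suppose that no bad path joins $B(v,a'+M)$ to a vertex at distance $a-M$ from $v$. If $x$ is optimal on $U=B(v,a)$ and $t$-close on $U$, then $x$ is $t'$-close on $B(v,a')$.*

*Proof* Let $K$ consist of $B(v,a'+M-1)$ and all bad paths that start in $B(v,a'+M)$. Then $K\subseteq B(v,a-M-1)$. Let $\partial K$ be the set of vertices outside $K$ that have a neighbor in $K$. All of these vertices are good. Put
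$$Z=\bigcup_{y\in\partial K}B(y,M-1).$$
Then $K\cup Z\subseteq B(v,a-1)$. The set $Z$ is disjoint from $B(v,a')$, and no active criterion meets it.

Among the labelings that are admissible on $U$ and equal $x$ outside $Z$, let $\tilde x$ have the fewest flips. Such labelings exist by (F1). Define $\tilde\sigma$ from $\sigma$ in the same way. By (F3), both are economical on $B(y,M)$ for every $y\in\partial K$. Since these vertices are calm,
$$\tilde x=\mu=\tilde\sigma\quad\text{on }\partial K.$$

We can now exchange the two labelings on $K$. Let $z$ equal $\tilde x$ on $K$ and $\tilde\sigma$ elsewhere. Let $z'$ equal $\tilde\sigma$ on $K$ and $\tilde x$ elsewhere. Every scope lies in $K\cup\partial K$ or avoids $K$, so both labelings are admissible on $U$.

Let $P$ be the set of active criteria that meet $K$. Their scopes lie in $K\setminus Z$, so
$$f(z)=f(x),\qquad f(z')=f(\sigma)\qquad(f\in P).\tag{3}$$
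We claim that
$$f^{t'}(z)\le f^{t'}(\sigma),\qquad f^{t'}(z')\le f^{t'}(x)\qquad(f\notin P).\tag{4}$$

If $f\notin P$ is active, or is not inside $U$, then it avoids $K\cup Z$, and (4) holds with equality. For an inactive criterion $f$ and any labelings $w,w'$, we have
$$f^t(w)\le f^t(w')\ \Longrightarrow\ f^{t'}(w)\le f^{t'}(w').\tag{5}$$
Indeed, if the conclusion fails, then $f(w)>f(w')$ and $f(w)>t'$. So $f(w)$ is a level and must exceed $t$, which contradicts the premise. For inactive criteria inside $U$, (4) now follows from (F2), (5) and $f^t(x)=f^t(\sigma)$.

Suppose that $f^{t'}(x)\ne f^{t'}(\sigma)$ for some $f\in P$. Among these criteria, let $f^*$ be the unique one with the largest value of $\theta=\max\{f(x),f(\sigma)\}$. Note that $\theta>t'$. There are two cases.

1. Suppose that $f^*(x)<f^*(\sigma)$. Then $f^*(z)<f^*(\sigma)=\theta$. By (3) and (4), no criterion has both $f(z)>f(\sigma)$ and $f(z)\ge\theta$. Lemma 1 gives $z\prec\sigma$, which contradicts the optimality of $\sigma$.
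2. Suppose that $f^*(\sigma)<f^*(x)$. The same argument gives $z'\prec x$. Since $z'=x$ outside $U$, this contradicts the optimality of $x$ on $U$.

Thus $f^{t'}(x)=f^{t'}(\sigma)$ for all $f\in P$. By (5), the same equality holds for the inactive criteria inside $U$. It therefore holds for all criteria inside $B(v,a')$.

Finally, (3), (4) and Lemma 2 now give $z\in S_{t'}$. Hence $\operatorname{rk}z_u\ge\operatorname{rk}\mu^{t'}_u$ for all $u$. Since $z=x$ on $B(v,a')$, the labeling $x$ is $t'$-close there. ∎

### 4.4 Proof of Theorem 4.1

*Choice of thresholds.* Put $\varepsilon(M)=(4g(2M+2))^{-2}$. The probability that some active criterion meets a given ball $B(y,M)$ is at most
$$\alpha(M,t-t')=g(M)\,(q+2^{g(1)})\,\omega(t-t').$$
We make three choices, in this order.

1. Choose $0<\delta<1$ with $\alpha(1,\delta)\le\varepsilon(1)$. Set $t_0=1$ and $t_1=1-\delta$.
2. For this $\delta$, choose $M\ge M_1$ in Lemma 4 with $e^{-c_1M}\le\varepsilon(M)$.
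3. Choose $t_1>t_2>\dots>t_N=0$ with $\alpha(M,t_j-t_{j+1})\le\varepsilon(M)$ for all $j\ge1$.

Step $j$, for $0\le j<N$, uses the thresholds $t=t_j$ and $t'=t_{j+1}$. It uses the radius $\rho=M$ if $j\ge1$. Step $0$, in which all vertices are calm, uses the radius $\rho=1$.

*Bad paths.* Fix a step, and fix $k$ vertices at pairwise distance greater than $2\rho+1$. No criterion meets two of their balls of radius $\rho$. The events that these balls meet active criteria are therefore independent.

If all $k$ vertices are bad, then at least half of them are bad for the same one of the two possible reasons. By Lemma 4 and our choices, this has probability at most
$$2\cdot2^k\,\varepsilon(\rho)^{k/2}=2\,(2g(2\rho+2))^{-k}.\tag{6}$$

Consider a bad path that starts in $B(v,R)$ and whose ends are at distance at least $r\ge1$. Let $y_1$ be its first vertex. Let $y_{i+1}$ be the vertex that follows its last visit to $B(y_i,2\rho+1)$.

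This produces at least $k=\lceil r/(2\rho+2)\rceil$ vertices. They are at pairwise distance greater than $2\rho+1$, and consecutive ones are at distance $2\rho+2$. There are at most $g(R)\,g(2\rho+2)^{k-1}$ such sequences of length $k$. By (6), such a path exists with probability at most
$$2g(R)\,2^{-r/(2M+2)}.\tag{7}$$

*Conclusion.* Let $R\ge R_0:=N(2M+1)$, and let $a_j=(N-j)\lfloor R/N\rfloor$. Say that the *$R$-test* at $v$ succeeds if the hypothesis of Lemma 5 on bad paths holds in every step $j$, with $a=a_j$, $a'=a_{j+1}$ and the radius $\rho$ in place of $M$.

Apply (7) with $r=\lfloor R/N\rfloor-2M$, and sum over the $N$ steps. This shows that the test fails with probability at most $Ce^{-cR}$.

Suppose that the test succeeds, and let $x$ be optimal on $B(v,R)$. Every labeling is $1$-close on $V$. Applying Lemma 5 $N$ times shows that $x$ is $0$-close on $\{v\}$. Thus $\phi_v(x_v)=\phi_v(\sigma_v)$, and so $x_v=\sigma_v$.

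Hence $v$ is $R$-determined. Increasing $C$ covers the case $R<R_0$. ∎

### 4.5 Computational Consequences

The $R$-test can be carried out efficiently, which leads to Algorithm 1. We count a comparison of two values, and an access to the terms at a vertex, as one operation each.

> **Algorithm 1: Local computation of the label of $v$**
>
> **for** $R=R_0,R_0+1,\dots$ **do**
> 1. Form the instance consisting of the subgraph induced by $B(v,R+1)$ and the criteria inside it.
> 2. Compute its optimum and its reference labelings for $t_0,\dots,t_{N-1}$.
> 3. If the $R$-test at $v$ succeeds in this instance, return the label that its optimum gives to $v$.

**Theorem 4.2** *Under (H1)–(H4), Algorithm 1 returns $\sigma_v$ on every generic instance, and its expected running time is $O(1)$. The whole Lex-MO optimum can thus be computed exactly in expected time $O(n)$.*

*Proof* The restriction of $\sigma$ is optimal on $B(v,R)$ in the smaller instance, so any returned label is correct. The test succeeds once $\lfloor R/N\rfloor-M>n$, so the algorithm terminates.

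We use Bulatov's theorem [19] on finite constraint languages that contain all unary relations. It states that satisfiability is polynomial if each pair of labels admits an operation that preserves the language and is a semilattice, majority or minority operation on that pair.

On a pair of different ranks, $\wedge$ is a semilattice operation. On a pair of equal rank, $m$ is a Boolean near-unanimity operation. By Post's classification, it generates a semilattice or majority operation. The theorem therefore applies, and the greedy pattern finds the optimum in time polynomial in $R$.

By Lemma 2, each reference labeling can be found with polynomially many further satisfiability tests. We first find the smallest feasible rank at each vertex, and then fix the labels in order. Calmness is checked by exhaustive search in balls of constant size. Round $R$ thus takes time polynomial in $R$.

The smaller instance satisfies (H1)–(H4) with the same parameters. Round $R+1$ is therefore reached with probability at most $Ce^{-cR}$, and the expected total time is bounded. ∎

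**Corollary 4.1** *Assume (H1)–(H4).*

1. *There is an $R=O(\log n)$ for which the following holds with probability at least $1-1/n$. For every $W\subseteq V$, the optimum for the criteria inside $W$ equals $\sigma$ at all $v$ with $B(v,R+1)\subseteq W$.*
2. *For each fixed $A\subseteq V$ there is a random set $D$ of expected size $O(|A|)$ with the following property. However the criteria inside $A$ are changed, every new Lex-MO optimum equals $\sigma$ outside $D$.*
3. *If $G$ is instead countably infinite, then almost surely exactly one labeling is optimal on every finite set.*

*Proof* Part 1 follows from Theorem 4.1 and a union bound over the vertices.

For part 2, let $D$ consist of $A$ and the vertices at a finite distance $r\ge1$ from $A$ that are not $(r-1)$-determined. Its expected size is at most $|A|\big(1+\sum_{r\ge1}g(r)Ce^{-c(r-1)}\big)$. A new optimum is optimal, for the original criteria, on every ball disjoint from $A$. It therefore equals $\sigma$ outside $D$.

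For part 3, compare labelings using the finitely many criteria on which they differ. A subsequential limit of optima on growing finite sets is optimal on every finite set. Almost surely each vertex is $R$-determined for some $R$, which gives uniqueness. ∎

### 4.6 Summary of Our Main Results

Under (H1)–(H4), optimal labels are local and can be computed in constant expected time each. Tiles with logarithmic overlap reproduce the optimum with high probability, and a local edit changes a bounded expected number of labels. Table 1 lists the classes of terms treated in the case studies.

**Table 1** Locality for different interaction terms, assuming (H1), (H3) and (H4)

| Interaction terms | Operation $m$ | Exponential locality |
|---|---|---|
| Binary, pairwise, arbitrary | majority | yes |
| Multi-label, nondecreasing in the label distance | median | yes |
| Binary, Horn or dual Horn | minimum or maximum | yes |
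| Binary, parity | none in general | can fail |

## 5 Case Study 1: Binary Labeling and the Malmberg–Ciesielski Algorithm

Let $L=\{0,1\}$, with one arbitrary pairwise term on each edge. The coordinatewise majority of three pairs of bits is always one of the three pairs. So (H2) holds, without any submodularity condition.

Assumptions (H3) and (H4) hold for independent uniform values, which is the setting of the experiments in [6]. They also hold if we start from arbitrary values in $[-b,b]$, add independent $\mathcal N(0,\tau^2)$ noise to each, and map $\mathbb R$ increasingly onto $(0,1)$. Indeed, the perturbed values form a tight family with uniformly bounded densities. Each of them also exceeds any given number with probability bounded away from zero.

**Corollary 5.1** *Fix $b$ and $\tau>0$. On graphs satisfying (H1), Theorems 4.1 and 4.2 and Corollary 4.1 hold for every pairwise binary problem with values in $[-b,b]$ plus independent $\mathcal N(0,\tau^2)$ noise. The constants depend only on $\kappa,d,b,\tau$.*

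### 5.1 The Malmberg–Falcão Implementation

The Malmberg–Ciesielski algorithm has one clause forbidding each configuration of each term. It visits the clauses by decreasing cost. When all values are distinct it returns $\sigma$ [1, 4], so it keeps exactly the clauses that $\sigma$ satisfies.

The implementation in [6] maintains the formula $\Phi$ of kept clauses, its implication graph, and a satisfying assignment $T$. For a clause that $T$ violates, it runs at most three searches. Each search starts from a consistent set $A$ of one or two literals on the variables of the clause. It expands only literals that are false under $T$, and it stops on meeting two complementary literals.

For any satisfying $T$, the search meets such a pair exactly when $\Phi\wedge A$ is unsatisfiable [6, Theorem 1]. We take the searches to be breadth-first. Their cost is proportional to the number of literals visited.

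### 5.2 Running Time of the Implementation

**Theorem 5.1** *Consider a pairwise binary problem satisfying (H1), (H3) and (H4), whose values are almost surely all distinct. After the clauses have been sorted, the breadth-first Malmberg–Falcão implementation runs in expected time $O(n)$.*

*Proof* Fix a clause, condition on its term, and let $t$ be its cost. We show that each of its searches has bounded expected cost. Choose $0<\delta<1$ with $g(1)\omega(\delta)\le1/2$.

If $t>1-\delta$, the search crosses only edges whose terms have a level above $1-\delta$. Counting paths of such edges shows that it visits $O(1)$ vertices in expectation.

Now let $t\le1-\delta$, and let $\mu=\mu^t$. By Lemma 2, $\Phi$ consists of the clauses of cost above $t$ that $\mu$ satisfies. Let $\lambda_u$ be the literal of $u$ that is false under $\mu$. The implication $\lambda_u\to\neg\lambda_u$ is an edge exactly when $u$ is pinned.

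Explore breadth-first from $\lambda_u$, using only literals that are false under $\mu$. Let $s(u)$ count the vertices visited up to and including the first pinned one, or all visited vertices if none is pinned. The visiting order depends only on $\mu$, $t$ and the pairwise terms. Applying Lemma 3 one vertex at a time gives
$$\Pr(s(u)>k)\le(1-\pi)^{k-1}.\tag{8}$$
One factor is lost because we may have conditioned on a unary term. Let $s$ be the largest $s(u)$ over the vertices of the clause.

*Case 1: $\Phi\wedge A$ is unsatisfiable.* Consider the search from $A$ with $\mu$ in place of $T$. Either it reaches the literal $\lambda_u$ of a pinned vertex within $s-1$ steps, or its total depth is at most $s$. In both cases, two complementary literals lie within $s$ steps of $A$. By contraposition, there is a path of length at most $2s$ from some $a\in A$ to $\neg a'$, where $a'\in A$.

Let $\ell$ be the first literal on this path that is true under $T$. If there is none, let $\ell=\neg a'$. All literals after $\ell$ are true under $T$. The actual search therefore reaches $\ell$ from $a$, and $\neg\ell$ from $a'$, within $2s$ steps, unless it stops earlier. It visits at most $2g(2s+1)$ literals, which has bounded expectation by (8).

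*Case 2: $\Phi\wedge A$ is satisfiable.* Let $\ell$ be an expanded literal, at the vertex $u$. Take a simple path to $\ell$ from some $a\in A$. Under $\mu$, this path consists of a false prefix followed by a true suffix.

Since $\Phi\wedge a$ is satisfiable, $a$ does not imply $\lambda_w$ for any pinned $w$. So the prefix has at most $s$ literals. The formula $\Phi\wedge\neg\ell$ is satisfied by $T$. The same argument, applied to the contrapositive of the suffix, shows that the suffix has at most $s(u)$ literals.

Thus $u$ is within distance $s+s(u)$ of the clause. By (8) and (H1), the expected number of such vertices is bounded. ∎

## 6 Case Study 2: Multi-label and Higher-Order Terms

### 6.1 Terms that Satisfy the Closure Assumption

Let $L=\{1,\dots,q\}$, and consider smoothness terms
$$\phi_{uv}(a,b)=w_{uv}\,\psi(|a-b|),\tag{9}$$
where $w_{uv}>0$ and $\psi$ is nondecreasing with $\psi(0)=0$. This includes the Potts, linear, quadratic and truncated penalties. Every nonempty sublevel set has the form $\{|a-b|\le k\}$. The median of three labels preserves this set, because it is monotone and commutes with translations.

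**Corollary 6.1** *Under (H1), (H3) and (H4), Theorems 4.1 and 4.2 hold for the terms (9), with any fixed number of labels.*

For example, the data costs may be bounded values plus independent Gaussian noise, with the numbers $\log w_{uv}$ of the same form.

Next, let the labels be binary, and let the sublevel sets of the interaction terms belong to a fixed finite set $\Gamma$ of relations. The greedy pattern must decide the satisfiability of $\Gamma$-constraints together with unit clauses. By Schaefer's theorem [20], this is NP-complete unless $\Gamma$ is preserved by the majority, the minimum or the maximum, or consists of affine relations over $\mathbb F_2$. The first three cases satisfy (H2).

**Corollary 6.2** *Assume $\mathrm P\ne\mathrm{NP}$, and suppose that this satisfiability problem is polynomial. Then either $\Gamma$ is affine, or Theorems 4.1 and 4.2 hold for all such problems satisfying (H1), (H3) and (H4).*

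### 6.2 Parity Terms

The exception in Corollary 6.2 cannot be removed.

**Theorem 6.1** *There are binary problems with parity terms, satisfying (H1), (H3) and (H4) with fixed parameters, such that the following holds for a constant $C'$. For every $R\ge2$, some vertex in one of these problems fails to be $R$-determined with probability at least $R^{-C'}$.*

*Proof* The vertices of $G$ are the *bonds* (edges) of a large square in the lattice $\mathbb Z^2$. Two bonds are adjacent if they lie on a common unit square.

Each unit square has an interaction term. It is $0$ if its four labels have even sum, and otherwise equals a weight that is uniform on $(1/2,1)$. The unary values have a constant positive density on each half of $[0,1]$, with mass $1/\sqrt2$ on the lower half. All these quantities are independent.

Call a bond *open* if its unary level exceeds $1/2$. The open bonds form critical bond percolation.

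Fix a central bond $e$. Let $W$ be the set of interior bonds of a box of side $O(R)$ around $e$, chosen so that $W\supseteq B(e,R)$. Consider the event that each end of $e$ is joined to the perimeter by an open path in $W$, while no open path in $W$ joins the two ends. The standard polynomial lower bound for the alternating four-arm event [21] gives this event probability at least $R^{-C'}$. Assume that it occurs.

With the labels outside $W$ fixed, every constraint of the greedy pattern is a linear equation in the labels on $W$. Call an equation *basic* if its left-hand side is linearly independent of the earlier ones. This property does not depend on the fixed labels. Basic equations are always kept, and together they determine the labels on $W$. So a labeling is optimal on $W$ exactly when it satisfies them.

Call a bond of $W$ basic if its unary equation is basic. Suppose that a simple path of basic bonds joins the ends of $e$. Its bond $e'$ of lowest level is not open.

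This path, the two open paths and an arc of the perimeter form a closed walk that uses $e'$ exactly once. Modulo 2, the walk is a sum of unit squares in the box. The equations of all these squares precede that of $e'$, and so do the equations of all other bonds of the walk in $W$. Hence $e'$ is not basic, which is a contradiction.

Let $X$ be the set of lattice points joined to one end of $e$ by basic bonds. Change the label of $\sigma$ on every bond with exactly one end in $X$. This preserves all parities and all basic unary equations, and it changes the label of $e$. Both labelings are optimal on $W$, so $e$ is not $R$-determined. ∎

## 7 Conclusions

We have shown that, under (H1)–(H4), the globally defined Lex-MO optimum depends only on nearby costs, up to an exponentially small probability. This gives an exact algorithm with linear expected time. For binary labels, the theorem covers every tractable class of constraints except the affine class, where it can fail.

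The constants in our proof deteriorate rapidly as the noise decreases, so they should not be read as practical tile sizes. The theorem does not cover the mutex watershed, which has no unary terms and an unbounded number of labels. We also leave open whether polynomial growth can be replaced by bounded degree.
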